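\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\st}{st}

\title{On the Number of Regions of Multivariate Piecewise Linear Functions with a Given Number of Affine Pieces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A continuous and piecewise-linear (CPWL) function, such as the mapping of a ReLU or Maxout neural network, can use the same affine piece on many regions. A function on $\R^d$ with $\rho$ affine pieces is known to have $O(\rho^{d+1})$ convex linear regions, and some have $\rho^{d+1-o(1)}$. We prove that the order $\rho^{d+1}$ is attained in no dimension: the number of convex linear regions is $o(\rho^{d+1})$ for every $d$. The same argument gives a Sperner-type theorem for half-spaces: among the subsets that half-spaces cut from $n$ points of $\R^D$, only $o(n^D)$ can be pairwise incomparable. Both results come from a stochastic description of a large arrangement of hyperplanes around a random vertex. There, we find a flat that is either a line along which all hyperplanes are crossed upward, or so rich in directions that its combinatorics controls its Euclidean geometry. In either case, the hyperplanes that cross this flat carry no nearby piece of the function.
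\end{abstract}

\section{Introduction}

A feedforward neural network (NN) with ReLU, Maxout, GroupSort, or linear-spline activations generates a continuous and piecewise-linear (CPWL) function. The number of its linear regions is a standard measure of its expressiveness \cite{Montufar}. As Goujon, Etemadi, and Unser point out \cite{GEU}, this number has several meanings. One can count the distinct affine pieces of the function, whose number we call $\rho$. One can also count the convex regions needed to partition the domain so that the function is affine on each, whose number we call $\kappa$. Both quantities govern the size of the NNs that are known to represent a given function \cite{Chen}.

Clearly $\rho\le\kappa$. How much larger than $\rho$ can $\kappa$ be? The answer limits, for all architectures at once, the number of regions that can be gained by reusing affine pieces. Two lines of work address this question.

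\begin{itemize}
\item \emph{Bounds in dimension $d$.} Comparing the pieces two by two gives $\kappa=O(\rho^{2d})$ \cite[Proposition 1]{GEU}, \cite{Chen}. Zanotti \cite{Zanotti} obtained $\kappa=O(\rho^{d+1})$ by counting all facets of the arrangement formed by the graphs of the pieces. He also constructed functions with $\Omega(\rho^{d+1-c/\sqrt{\log\rho}})$ regions. The exponent is therefore $d+1$, but these results leave open whether a constant fraction of the facets can be distinct regions.

\item \emph{Monotone paths and antichains.} For $d=1$, the graph of a CPWL function is a monotone path in an arrangement of lines. The length of such paths has been studied since the 1980s \cite{EG,Mat91}. Balogh et al.\ \cite{BRSSS} constructed paths of length $\Omega(\rho^{2-c/\sqrt{\log\rho}})$, on which Zanotti's lower bound rests, and Radoi\v{c}i\'c and T\'oth \cite{RT} proved the upper bound $5\rho^2/12$. Dumitrescu \cite{Dum} gave subquadratic bounds for a bounded number of slopes. Pinchasi and Rote \cite{PR} showed that the problem is equivalent to a question of Morris and Efrat on antichains of linearly separable sets in the plane.
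\end{itemize}

This paper treats all dimensions. It contains the following results.
\begin{enumerate}[label=(\roman*)]
\item The bound $\kappa=o(\rho^{d+1})$ for every input dimension $d$ (Theorem \ref{th:main}).
\item A more general statement on monotone Boolean combinations of half-spaces (Theorem \ref{th:pivotal}), which also bounds antichains of linearly separable sets in every dimension (Corollary \ref{cr:antichain}).
\item A description of an arrangement of hyperplanes near a typical vertex (Propositions \ref{pr:rigid} and \ref{pr:minimal}), from which the first two results follow.
\end{enumerate}

Section \ref{sc:prelim} collects definitions and known tools. Section \ref{sc:max} states the bounds, and Section \ref{sc:stoch} develops the stochastic framework behind them. All proofs are in the appendices.

\section{Mathematical Preliminaries}\label{sc:prelim}

\subsection{CPWL Functions and Their Regions}

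We follow the terminology of \cite{GEU}.

\begin{definition}
A continuous function $f\colon\R^d\to\R^{d'}$ is CPWL if $\R^d$ is the union of finitely many closed convex sets, with nonempty and pairwise disjoint interiors, on each of which $f$ is affine. The smallest number of sets in such a partition is the number $\kappa_f$ of \emph{convex linear regions}. The distinct affine functions that occur are the \emph{affine pieces} of $f$.
\end{definition}

The number of affine pieces is the number of projection regions in \cite{GEU}. The number of maximal connected linear regions is at most $\kappa_f$, so our bound applies to it too.

\subsection{Arrangements of Hyperplanes}

Let $D=d+1\ge2$. A nonvertical hyperplane $z$ of $\R^D$ is the zero set of a function $\varphi_z(x,y)=y-f_z(x)$ with $f_z$ affine. A point $q$ is \emph{above} $z$ if $\varphi_z(q)>0$. A set $\A$ of $n\ge D$ nonvertical hyperplanes is a \emph{simple arrangement} if any $D$ of them meet in exactly one point and no $D+1$ of them meet.

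The nonempty intersections of hyperplanes of $\A$, including $\R^D$ itself, are the \emph{flats}. Those of dimension $0$, $1$, and $2$ are the \emph{vertices}, \emph{lines}, and \emph{planes}. The points that share all the signs of the $\varphi_z$, taken in $\{-,0,+\}$, form a \emph{face}. Faces of dimension $D$ and $D-1$ are \emph{cells} and \emph{facets}. We set
\[
A(q)=\{z\in\A:\varphi_z(q)>0\},\qquad
\delta(p,q)=\#\{z\in\A:\operatorname{sign}\varphi_z(p)\ne\operatorname{sign}\varphi_z(q)\}.
\]
The pseudometric $\delta$ is the crossing distance, as in \cite{CW}.

\begin{definition}[Pivotal facet]
An \emph{up-set} is a family $\U$ of subsets of $\A$ that is closed under taking supersets. A facet contained in $z$ is \emph{pivotal} for $\U$ if its points $q$ satisfy $A(q)\notin\U$ and $A(q)\cup\{z\}\in\U$.
\end{definition}

\subsection{Useful Known Results}

The constants below depend only on the dimension.
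\begin{itemize}
\item \emph{Max-min representation} \cite{TM,Ovch}. A scalar CPWL function on $\R^d$ with affine pieces $f_1,\dots,f_\rho$ equals $\max_i\min_{j\in J_i}f_j$ for some nonempty sets $J_i\subset\{1,\dots,\rho\}$.
\item \emph{Zone theorem} \cite{ESS}. In an arrangement of $m$ hyperplanes of $\R^D$, the cells that are cut by one further hyperplane have $O(m^{D-1})$ faces in total.
\item \emph{Cutting lemma} \cite{CF}, \cite[Chapter 6]{Mat02}. Given $n$ hyperplanes of $\R^r$ and $1\le m\le n$, one can subdivide $\R^r$ into $O((n/m)^r)$ possibly unbounded simplices, each of whose interiors meets at most $m$ of the hyperplanes.
\end{itemize}

We call such a subdivision an \emph{$m$-cutting}. In a simple arrangement, each closed simplex meets $O(m)$ hyperplanes, because a hyperplane that only touches it contains one of its faces. After a small generic translation of the cutting, this remains true, no vertex lies on the boundary of a simplex, and no hyperplane contains a facet of a simplex. We always assume these properties.

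\section{Maximum Number of Regions for a Given Number of Affine Pieces}\label{sc:max}

\subsection{Upper Bound on the Number of Convex Regions}

\begin{theorem}\label{th:main}
For every $d\ge1$ and $\varepsilon>0$, there is $\rho_0$ such that every CPWL function $f\colon\R^d\to\R^{d'}$ with $\rho\ge\rho_0$ affine pieces satisfies
\[
\kappa_f\le\varepsilon\rho^{d+1}.
\]
\end{theorem}

The proof is in Appendix \ref{ap:max}. We make three comments.
\begin{itemize}
\item There is no assumption on the slopes, the output dimension, or the way in which $f$ is generated. The exponent cannot be lowered, by \cite{Zanotti}.
\item Restricting $f$ to lines does not reduce the problem to $d=1$. If $c\rho^{d+1}$ regions were round and of equal size, a line would meet only about $\rho^{1+1/d}$ of them. For $d\ge2$, this is far below the number that univariate functions attain.
\item The proof is by compactness and gives no explicit value of $\rho_0$.
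\end{itemize}

\subsection{Upper Bound for Monotone Combinations of Half-Spaces}

By the max-min representation, the graph of a CPWL function consists of the pivotal facets of an up-set. Theorem \ref{th:main} follows from the next statement, which says that near almost every vertex, some hyperplane through that vertex is unused.

\begin{theorem}\label{th:pivotal}
For all $D\ge2$, $s\ge1$, and $\varepsilon>0$, there is $n_0$ with the following property. Let $\A$ be a simple arrangement of $n\ge n_0$ hyperplanes in $\R^D$, and let $\U_1,\U_2$ be up-sets. Then, there are at most $\varepsilon n^D$ vertices $p$ such that each hyperplane through $p$ contains, within crossing distance $s$ of $p$, a facet that is pivotal for $\U_1$ or $\U_2$.
\end{theorem}

\begin{corollary}\label{cr:antichain}
Let $D\ge2$ be fixed. A family of subsets of an $n$-point set of $\R^D$, each cut out by a half-space and none contained in another, has $o(n^D)$ members.
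\end{corollary}

For comparison, half-spaces cut $\Theta(n^D)$ subsets from $n$ points in general position.

\subsection{Application to Some Models}

\paragraph{Selection Layers} Consider a scalar NN on $\R^d$ that first computes $W$ affine functions and then applies only maxima, minima, pooling, and sorting. It has at most $W$ affine pieces. It therefore has $o(W^{d+1})$ convex linear regions, whatever the number and the size of the later layers.

\paragraph{Parametric Bottleneck Problems} Let each of $n$ items have a cost that is affine in $d$ parameters. Minimize, over any family of feasible sets, the largest cost in the set. The optimal value has $o(n^{d+1})$ convex linear regions.

\paragraph{Balls} By lifting to a paraboloid, balls cut only $o(n^{d+1})$ pairwise incomparable subsets from $n$ points of $\R^d$.

\section{The Arrangement Seen from a Random Vertex}\label{sc:stoch}

We study a limit object, in the spirit of local limits of graphs \cite{BS} and of the use of ultraproducts in combinatorics \cite{ES}.

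\subsection{Stochastic Framework}

Fix a sequence of simple arrangements in $\R^D$ whose sizes tend to infinity, each with two up-sets. Its ultraproduct along a nonprincipal ultrafilter is a simple arrangement $\A$ of a hyperfinite number $n$ of hyperplanes in ${}^*\R^D$, with internal up-sets $\U_1,\U_2$. Statements about finite arrangements transfer to $\A$. A hyperreal number or vector is \emph{limited} if its norm is bounded by a real number, and $\st$ denotes its standard part. The words \emph{finite}, \emph{integer}, and \emph{real} keep their usual meaning.

Let $\Omega$ be the set of ordered tuples $\omega=(z_1,\dots,z_D)$ of distinct hyperplanes, with the uniform Loeb probability measure \cite{Loeb}. Let $p(\omega)$ be the vertex of $\omega$. Orient all lines internally. The map $S_i\colon\Omega\to\Omega$ replaces $z_i$ with the next hyperplane, in cyclic order, along the line $\bigcap_{j\ne i}z_j$. It is an internal bijection and so preserves the measure.

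\begin{definition}
The \emph{galaxy} of $\omega$ is $G=\{q:\delta(p(\omega),q)\text{ is finite}\}$. A point or a flat is \emph{local} if it meets $G$. A hyperplane $z$ and a flat $\Phi\not\subset z$ \emph{cross} if they meet in $G$. Two distinct lines of a plane \emph{cross} if they meet in $G$. Two local lines of a plane that do not cross are \emph{parallel}.
\end{definition}

A hyperplane with the same sign at finitely many points has that sign on their convex hull. Hence, $G$ is convex, and only finitely many hyperplanes meet the convex hull of finitely many local points.

\begin{lemma}[Local finiteness]\label{lm:finite}
Almost surely, all faces in $G$ are bounded and have finitely many vertices, every $\delta$-ball of finite radius in $G$ contains finitely many faces, and any two local vertices of a flat are joined by a finite path of edges in that flat.
\end{lemma}

Thus, every local tuple is obtained from $\omega$ by a finite word in the $S_i^{\pm1}$ and a permutation. All the events that we use are countable Boolean combinations of internal conditions on these tuples, so they are measurable. An event of probability one holds almost surely at \emph{all} local tuples. We discard the corresponding null sets without further comment. All flats are local from now on, unless we count over the whole arrangement.

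Birkhoff's ergodic theorem gives the following principle, which we call \emph{recurrence}. If $E\subset\Omega$ is measurable, then, for almost every $\omega\in E$, the set $\{k:S_i^k\omega\in E\}$ has a positive density in both directions. Consequently, if $g$ is a measurable map into a separable metric space and $\eta>0$, then $g(S_i^k\omega)$ is within $\eta$ of $g(\omega)$ for a set of $k$ of positive lower density in both directions.

\subsection{Parallelism}

An oriented line crosses $z$ \emph{upward} or \emph{downward} according to whether $\varphi_z$ increases or decreases along it. Two oriented lines are \emph{copies} of each other if they cross the same hyperplanes in the same directions.

\begin{lemma}\label{lm:parallel}
The following hold almost surely.
\begin{enumerate}[label=(\roman*)]
\item If two lines of a plane cross, then every line of that plane crosses at least one of them. Thus, parallelism is an equivalence relation.
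\item If $z$ crosses $\Phi$ and $v$ is a vertex of $\Phi$, then $z$ crosses a line of $\Phi$ through $v$.
\item Parallel lines, suitably oriented, are copies of each other. If $z$ crosses $\Phi$ but not the oriented line $L\subset\Phi$, then $z\cap\Phi$ contains a copy of $L$.
\item Given a line and a vertex, some hyperplane through the vertex crosses the line.
\item Let $\Phi=z_{r+1}\cap\dots\cap z_D$ with $r\ge1$. The local hyperplanes that miss $\Phi\cap G$ can be given distinct labels from a fixed countable set, in a measurable way that depends only on $(z_{r+1},\dots,z_D)$ and $G$.
\end{enumerate}
\end{lemma}

We record a consequence of (iii). In a plane, take coordinates in which a given line $L$ is vertical. Two parallel lines that cross $L$ are copies when oriented to the right, so any third nonvertical line that crosses them has a slope larger than both or smaller than both. Hence, \emph{the parallel classes other than that of $L$ are linearly ordered by slope}.

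\subsection{From Combinatorics to Euclidean Geometry}

The crossing distance need not resemble the Euclidean one. In a grid with two directions, for instance, the spacings are arbitrary.

\begin{definition}[Tame flat]
A flat $\Phi$ of dimension $r\ge1$ is \emph{tame} if it has affine coordinates $\Phi\to{}^*\R^r$ with two properties. First, its local points are exactly its limited points. Second, for each real $\varepsilon>0$ and all large integers $R$, every $q\in\Phi$ with $\delta(0,q)\le R$ satisfies $|q|\le R^{1+\varepsilon}$.
\end{definition}

Two systems of tame coordinates differ by a limited affine map with a limited inverse. The \emph{standard picture} $\st(\Phi\cap G)=\R^r$ is thus well defined up to a real affine map. Flats of positive dimension in a tame flat are tame.

\begin{lemma}\label{lm:transversal}
Almost surely, if $\Phi$ is tame, $z$ crosses $\Phi$, and $L\subset\Phi$ is a line, then $z$ crosses $L$ if and only if they are transversal in the standard picture.
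\end{lemma}

Call a plane \emph{rich} if it contains $24$ pairwise crossing lines.

\begin{proposition}\label{pr:rigid}
Almost surely, every rich plane is tame.
\end{proposition}

This is an approximate form of the classical rigidity of webs of straight lines \cite{BB}. The mechanism is that of Cauchy's equation, whose monotone solutions are linear.

\subsection{Ascending Flats}

\begin{definition}
A flat $\Phi$ is \emph{ascending} if, for every finite set $\F$ of hyperplanes, some oriented line of $\Phi$ crosses no member of $\F$ downward. It is \emph{minimal} if no smaller flat contained in it is ascending.
\end{definition}

\begin{proposition}\label{pr:minimal}
Almost surely, the whole space is ascending, and every minimal ascending flat $\Phi$ is of one of two types.
\begin{enumerate}[label=(\roman*)]
\item It is a line that, suitably oriented, has only upward crossings.
\item It is tame, of dimension at least $2$. Let $\nu_z$ be the upward unit normal, in the standard picture, of a hyperplane $z$ that crosses $\Phi$. Then, the compact set $W$ of unit vectors $w$ such that $\nu_z\cdot w\ge0$ for all these $z$ is nonempty, and all these inequalities are strict on $W$.
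\end{enumerate}
\end{proposition}

\begin{proposition}\label{pr:nopivot}
Almost surely, a hyperplane that crosses a minimal ascending flat contains no local facet that is pivotal for $\U_1$ or $\U_2$.
\end{proposition}

For type (ii), the reason is a comparison of volumes. If $r=\dim\Phi$, a ball of crossing radius $R$ would contain about $R^r$ vertices with a nearby pivotal facet. An upward line can enter an up-set only once, so neighborhoods of these vertices must have disjoint projections along $w$. Tameness leaves room for only $R^{r-1+o(1)}$ such projections.

\section{Conclusion}

We have shown that a CPWL function on $\R^d$ with $\rho$ affine pieces has $o(\rho^{d+1})$ convex linear regions. The count of the facets of the underlying arrangement is therefore too large by an unbounded factor in every dimension. We have not determined that factor. It is at most $\exp(O(\sqrt{\log\rho}))$ by \cite{BRSSS,Zanotti}, and our proof gives no rate. A quantitative form of Proposition \ref{pr:rigid} would be a first step toward one.

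\appendix
\section*{Appendices}

\section{Proofs for Section \ref{sc:max}}\label{ap:max}

\begin{proof}[Proof of Theorem \ref{th:pivotal}]
Suppose that there are arbitrarily large counterexamples, and take their ultraproduct. With positive probability, every hyperplane through $p(\omega)$ contains a local pivotal facet. By Proposition \ref{pr:minimal}, there is a minimal ascending flat $\Phi$. By Lemma \ref{lm:parallel}(iv), a hyperplane through $p(\omega)$ crosses a line of $\Phi$, and hence crosses $\Phi$. This contradicts Proposition \ref{pr:nopivot}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
\emph{Reductions.} Choose a linear form $\lambda$ such that the compositions $\lambda\circ f_j$ with the affine pieces are distinct. On a region where $\lambda\circ f=\lambda\circ f_j$, we have $f=f_j$ outside finitely many hyperplanes, hence everywhere. We may thus assume that $f$ is scalar and write $f=\max_i\min_{j\in J_i}f_j$.

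It suffices to treat such formulas when the graphs of the $f_j$ form a simple arrangement. Indeed, approximate the $f_j$ by generic affine functions, and suppose that each perturbed formula has a partition into at most $K$ convex regions, on each of which it equals one of the perturbed pieces. Along a subsequence, the piece assigned to each region has a fixed index and the regions converge as closed sets (Blaschke selection). The limits are convex, cover $\R^d$, and have disjoint interiors, and $f$ is affine on each. Those with empty interior can be discarded, so $\kappa_f\le K$.

\emph{Partition.} Let $\A$ consist of the $n=\rho$ graphs, and let $\U$ be the family of subsets that meet every $J_i$. A point $q$ lies strictly above the graph of $f$ exactly when $A(q)\in\U$. The graph is therefore the union of the closures of the pivotal facets.

Take an $m$-cutting of $\R^D$. For each simplex $\Delta$, let $\A_\Delta$ be the set of hyperplanes that contain a pivotal facet whose closure meets $\Delta$. For $z\in\A_\Delta$, cut $z\cap\Delta$ into $d$-dimensional convex parts by the other members of $\A_\Delta$. Within $\Delta$, the graph can leave $z$ only along another member of $\A_\Delta$. The parts contained in the graph therefore cover it, and their projections partition $\R^d$ into convex linear regions.

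\emph{Count.} Truncate $\Delta$ by a very large simplex. Each part then has a vertex, and each point lies in $O(1)$ parts. Such a vertex is either one of the $V_\Delta$ vertices of $\A_\Delta$ in $\Delta$, or one of $O(m^{D-1})$ points of the boundary. Hence,
\[
\kappa_f\le C\sum_\Delta\left(V_\Delta+m^{D-1}\right)\le C\sum_\Delta V_\Delta+C'\,\frac{n^D}{m}.
\]
Each vertex counted in the last sum satisfies the condition of Theorem \ref{th:pivotal} with $s=O(m)$. For fixed $m$, this sum is $o(n^D)$. We conclude by taking $m$ large.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cr:antichain}]
We may assume that the bounding hyperplanes are nonvertical and avoid the points, and that the points are generic. At the cost of a factor $2$ and of a reflection, all half-spaces are lower ones. The point $(a,b)$ satisfies $b<a\cdot x+y$ exactly when $(x,y)$ lies above the hyperplane $y=b-a\cdot x$. We thus obtain a set of cells $c$ of a simple arrangement whose sets $A(c)$ are pairwise incomparable.

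Let $\U_1$ consist of the supersets of these $A(c)$, and $\U_2$ of their strict supersets. The lower facets of each chosen cell are pivotal for $\U_1$, and its upper facets are pivotal for $\U_2$. Every vertex of such a cell is therefore counted in Theorem \ref{th:pivotal} with $s=D$. Each cell has a vertex, and each vertex belongs to $2^D$ cells.
\end{proof}

\section{Proofs for Local Finiteness and Parallelism}

\begin{proof}[Proof of Lemma \ref{lm:finite}]
In a finite arrangement, take an $m$-cutting and truncate its simplices by a very large simplex. Suppose that a vertex in $\Delta$ belongs to a cell that is not contained in $\Delta$. In the arrangement of the $O(m)$ hyperplanes that meet $\Delta$, it is then a vertex of a cell that is cut by the boundary of $\Delta$. By the zone theorem, there are $O(m^{D-1})$ such vertices in $\Delta$, and $O(n^D/m)$ in total. The cells at every other vertex are bounded and have $O(m^D)$ vertices.

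Since $m$ is arbitrary, the cells at $p(\omega)$ are almost surely bounded with finitely many vertices. The same then holds at all vertices reached by finite words in the $S_i^{\pm1}$. A segment from $p(\omega)$ to a local point passes through finitely many faces, their number is bounded in terms of $\delta$, and consecutive ones are incident. The claims follow by induction along such segments, because the graph of a polytope is connected. For the last claim, use a segment within the flat.
\end{proof}

In every plane, number the $N=n-D+2$ lines, local or not, in the cyclic order of their directions. The \emph{rank} of the $k$th line is $\st(k/N)\in\R/\mathbb Z$. The \emph{reference directions} are those of the lines numbered $\lceil tN\rceil$, with $t\in\mathbb Q\cap(0,1]$. Two random lines of a plane have ranks within $\varepsilon$ with probability $O(\varepsilon)$. Hence, almost surely, \emph{crossing lines have different ranks}, and both open arcs between their directions contain reference directions.

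\begin{proof}[Proof of Lemma \ref{lm:parallel}]
(i) For a line $a$ of a plane $\Pi$, let $Z$ be the set of the other lines of $\Pi$ that do not cross $a$. Let $K$ be the set of points of $\Pi\cap G$ that lie on the same closed side as $a\cap G$ of each member of $Z$. A \emph{corner} is a point of $K$ on two members of $Z$.

Almost surely, there is no corner. Indeed, the two lines at a corner have different ranks. Some reference direction therefore supports the convex set $K$ at that corner only. Take the first reference direction, in a fixed enumeration, that does so for some corner. It singles out one or two corners. Mark the vertices of $a$ that are nearest to them for $\delta$. The marked set is finite and nonempty, and it depends only on $\Pi$, $a$, and $G$. This contradicts recurrence along $a$.

Now suppose that $b,c\in Z$ cross at $q$. Choose $a$ and $p\in a\cap G$ so that $\delta(p,q)$ is minimal among the lines $a$ that cross neither $b$ nor $c$. The segment from $p$ to $q$ first meets a member $a_1$ of $Z$ at a point $p_1\in K$. If $a_1$ crossed another member of $Z$, the first such crossing reached from $p_1$ along $a_1$ would be a corner. Hence, $a_1$ crosses neither $b$ nor $c$. But $\delta(p_1,q)<\delta(p,q)$, a contradiction.

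(ii) The claim is clear if $v\in z$. By Lemma \ref{lm:finite}, it suffices to pass from a vertex $v'$ of $\Phi$ to its neighbor $v$ along a line $L'\subset\Phi$. Let $z$ cross the line $L''\subset\Phi$ through $v'$. If $L''\ne L'$, these two lines span a plane $\Pi\subset\Phi$, and $z\cap\Pi$ is a local line. By (i), it crosses one of the two lines of $\Pi$ through $v$.

(iii) Let $L,L'$ be distinct parallel lines of $\Pi$. By (i), they cross the same hyperplanes. Given two of these, take local segments of $L$ and $L'$ that contain the crossings in their interiors. Neither segment meets the line of the other, so they are opposite sides of a convex quadrilateral. Each of the two hyperplanes separates the remaining two sides. Thus, if $L$ and $L'$ cross one hyperplane in the same direction, they do so for all.

For the second claim, assume that $L\not\subset z$. By (ii), $z$ crosses a line $L_2\subset\Phi$ through a vertex of $L$. If $\Pi$ is spanned by $L$ and $L_2$, then $z\cap\Pi$ is parallel to $L$.

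(iv) Suppose that the line crosses none of the hyperplanes $z_1,\dots,z_D$ through the vertex. By (iii), it has a copy in $z_1$, then in $z_1\cap z_2$, and so on. Hence, $z_1\cap\dots\cap z_{D-1}$ is a copy of it. But this line crosses $z_D$.

(v) Let $\Phi_i=z_{i+1}\cap\dots\cap z_D$, so that $\Phi_r=\Phi$ and $\Phi_D$ is the whole space. For $i>r$, let $Z_i$ be the set of hyperplanes that cross $\Phi_i$ and miss $\Phi_{i-1}\cap G$. These sets partition the hyperplanes to be labeled.

Two members of $Z_i$ cannot meet in $\Phi_i\cap G$. Otherwise, every line of $\Phi_i$ through a common vertex would lie in one of them and could not cross $z_i$, contrary to (ii). Also by (ii), at any vertex of $\Phi_{i-1}$, the only line of $\Phi_i$ that leaves $\Phi_{i-1}$ crosses all members of $Z_i$. They are therefore linearly ordered in the convex set $\Phi_i\cap G$. Label $z\in Z_i$ by $i$, by its side of $\Phi_{i-1}$, and by the finite number of members of $Z_i$ that lie in between.
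\end{proof}

\section{Proofs for Tame Flats}

The standard parts of the vertices of a tame flat span its standard picture. Tame coordinates can therefore be defined by $r+1$ local vertices. This shows that tameness is measurable and that tame coordinates can be chosen measurably.

\begin{proof}[Proof of Lemma \ref{lm:transversal}]
If $z$ and $L$ are transversal in the standard picture, they meet at a limited point and so cross. Conversely, suppose that they cross and that $\st L\subset\st(z\cap\Phi)$. By recurrence along $L$, infinitely many hyperplanes have this property. All of them meet the unit ball around a vertex of $L$. This is impossible, because that ball lies in the convex hull of finitely many local points.
\end{proof}

\subsection{Walks in a Plane}

A \emph{frame} of a plane is a system of linear coordinates in which three reference directions have slopes $0$, $1$, and $\infty$. A proper arc of directions is \emph{admissible} if each endpoint has a rational or infinite slope in some frame. Up to scaling, there are countably many frames and admissible arcs, and we index them in the same way in all planes.

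Given an admissible arc, choose coherently a positive side for all the lines of the plane whose directions lie in it. Its \emph{counting function} $h(q)$ is the number of these lines that have $q$ strictly on their positive side. Let $(p_k)_{k\in\mathbb Z}$ be the successive vertices of a line $a$. Birkhoff's theorem, applied to the bounded increments of $h$, gives
\[
h(p_k)-h(p_0)=k\,u_a+o(|k|)
\]
for a real number $u_a$, which we call the \emph{drift}. Suppose that the direction of $a$ is outside the arc and that $a$ crosses a line whose direction is inside. The increments then have a constant sign, and $u_a\ne0$ by recurrence. Below, $h=(h_1,h_2)$ is a pair of counting functions, normalized to vanish at a local point, and drifts are vectors.

\begin{lemma}[Walks]\label{lm:walk}
Almost surely, the following holds. Let $a,b$ be crossing lines with directions in admissible arcs $I_a,I_b$. Let $t_1,\dots,t_m$ and $\varepsilon>0$ be real. For every large integer $R$, there are local vertices $q_0=a\cap b,q_1,\dots,q_m$ of the plane such that, for odd $j$, the points $q_{j-1},q_j$ lie on a line with direction in $I_a$ and
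\[
|h(q_j)-h(q_{j-1})-Rt_ju_a|\le\varepsilon R,
\]
and such that the same holds for even $j$ with $b$ in place of $a$.
\end{lemma}

\begin{proof}
We may take $\varepsilon$ and the $t_j$ rational. For a tuple, consider the plane $z_3\cap\dots\cap z_D$ and the two lines along which $S_1$ and $S_2$ move. Cover the tuples for which these lines have directions in $I_a$ and $I_b$ by countably many measurable sets $E$. We require that, on each $E$, the two drifts be within $\varepsilon/(4+4\max|t_j|)$ of fixed vectors $\bar u_a,\bar u_b$.

We show by backward induction on $j$ that, from almost every tuple of $E$, steps $j,\dots,m$ can be made for all large $R$, with errors at most $\varepsilon R/2$ relative to $\bar u_a,\bar u_b$. Let $E_M\subset E$ be the set from which steps $j+1,\dots,m$ can be made for all $R\ge M$. These sets cover almost all of $E$. From almost every tuple of $E_M$, the returns to $E_M$ along the line of step $j$ have a positive density. There is therefore a return at a time $Rt_j+o(R)$. We take it as step $j$.
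\end{proof}

Suppose that, in some coordinates $(x,y)$, the lines counted by $h_1$ satisfy $|\mathrm dx/\mathrm dy|\le\eta$ and are positive to the right, while those counted by $h_2$ satisfy $|\mathrm dy/\mathrm dx|\le\eta$ and are positive upward. When a counting function increases from $q$ to $q'$, one of its lines separates them. Hence,
\begin{equation}\label{eq:mono}
\begin{aligned}
h_1(q)<h_1(q')&\ \Rightarrow\ x(q)\le x(q')+\eta|q-q'|,\\
h_2(q)<h_2(q')&\ \Rightarrow\ y(q)\le y(q')+\eta|q-q'|.
\end{aligned}
\end{equation}

\subsection{Rich Planes}

\begin{proof}[Proof of Proposition \ref{pr:rigid}]
We prove slightly more: some frame, translated and rescaled, gives tame coordinates.

\emph{Step 1: two arcs cannot both collapse.} Let $I,I'$ be disjoint admissible arcs, each containing the directions of three of the $24$ lines. We claim that there are no linear coordinates in which all of $I$ is infinitely close to the horizontal and all of $I'$ to the vertical.

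Suppose otherwise. Let $a,c,b$ be three of the lines in $I$, in order of slope, and let $a',c',b'$ be three in $I'$, in order. Let $h_2$ be the counting function of an admissible subarc of $I$ that contains the direction of $c$ but not those of $a,b$. Define $h_1$ in the same way from $c'$. Then, \eqref{eq:mono} holds with $\eta$ infinitesimal.

When $a$ and $b$ are oriented to the right, their drifts have signs $(+,-)$ and $(+,+)$. They are independent, so $(0,1)$ is a combination of them. Apply Lemma \ref{lm:walk} to two walks with many short steps, one upward and one downward. For large $R$, we obtain a finite set $\Gamma$ of points, connected by segments with directions in $I$, on which $|h_1|<R$ and on which $h_2$ takes a value above $R$ and a value below $-R$. Symmetrically, there is a finite set $\Gamma'$, connected by segments with directions in $I'$, on which $|h_2|<R$ and on which $h_1$ takes values above $R$ and below $-R$.

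Let $\Lambda>0$ be the diameter of $\Gamma\cup\Gamma'$. On $\Gamma$, the coordinate $y$ varies by an infinitesimal multiple of $\Lambda$. By \eqref{eq:mono}, the same is true on $\Gamma\cup\Gamma'$. By symmetry, it is also true of $x$. This contradicts the definition of $\Lambda$.

\emph{Step 2: choice of a frame.} Choose eight reference directions that divide the circle of directions into eight arcs, each containing three of the $24$ lines. Use the frame defined by three of these directions.

Suppose that two of the eight bound an infinitesimal arc $I$. Two of the three frame directions are not infinitely close to $I$, and they bound an arc $I'$ that is not infinitely close to $I$. After a rotation, the slopes in $I$ are at most an infinitesimal $\epsilon$ in absolute value, while those in $I'$ are bounded away from zero. Multiplying $y$ by $\epsilon^{-1/2}$ then contradicts Step 1.

The eight directions thus have distinct standard parts. From alternate arcs, we get four pairwise crossing lines with distinct standard directions. After a real linear change of coordinates, we can name them so that, in standard parts, $c$ is horizontal, $c'$ is vertical, $a$ has slope $1$, and $b$ has negative slope. Put the origin at $a\cap b$.

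\emph{Step 3: comparison of lengths.} Let $p(t)$, $t\in\R$, be the piecewise-linear parameterization of $a$, from left to right, for which $p(k)$ is the $k$th vertex from the origin. For an interval $J=[t,t']$, set
\[
X_R(J)=x(p(Rt'))-x(p(Rt)),\qquad F(R)=X_R([-1,1]).
\]
Fix a small real $\eta>0$. Let $h_1,h_2$ be the counting functions of admissible arcs around $c'$ and $c$ that are narrow enough for \eqref{eq:mono}. Rescale them so that $u_a=(1,1)$. The entries of $u_b$ have opposite signs, so $u_a$ and $u_b$ are independent. Let $I_a$ be an admissible arc around $a$ with slopes in $[1-\eta,1+\eta]$.

We claim that, for real intervals $J,J'\subset[-3,3]$ with $|J|<|J'|$ and for all large integers $R$,
\begin{equation}\label{eq:compare}
X_R(J)\le X_R(J')+C\eta F(3R),
\end{equation}
where $C$ is an absolute constant. Write $J=[t,t+l]$ and $J'=[t',t'+l']$. Choose $\gamma>0$ so small that $l+3\gamma<l'$ and that one of $t-\gamma$ and $t+l+\gamma$ lies in $(-3,3)$. A walk of three steps gives points $q,q'$ on a line with direction in $I_a$ such that, up to errors of at most $\varepsilon R$ with $\varepsilon$ as small as we wish,
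\[
h(q)=R\,(t'+\gamma,\ t-\gamma),\qquad h(q')=R\,(t'+l+3\gamma,\ t+l+\gamma).
\]
Let $\Lambda$ be the diameter of $\{q,q',p(-3R),p(3R)\}$. Recall that $h(p(\tau))=(\tau,\tau)+o(|\tau|)$.

By \eqref{eq:mono}, both $x(q)$ and $x(q')$ are within $\eta\Lambda$ of the range of $x$ on $p(RJ')$. Also, one of $y(q),y(q')$ is within $\eta\Lambda$ of the range of $y$ on $p([-3R,3R])$. The slope of $qq'$ then bounds the other one. So $\Lambda=O(F(3R)+\eta\Lambda)$, which gives $\Lambda=O(F(3R))$. Finally, \eqref{eq:mono} yields
\[
y(p(R(t+l)))-y(p(Rt))\le y(q')-y(q)+2\eta\Lambda\le(1+\eta)\bigl(X_R(J')+2\eta\Lambda\bigr)+2\eta\Lambda.
\]
Since the slope of $a$ is infinitely close to $1$, this proves \eqref{eq:compare}.

\emph{Step 4: growth.} Split $[-3,3]$ into three intervals of length $2$, and compare each with $[-1-\eta,1+\eta]$. For all large $R$, we get
\[
(1-3C\eta)F(3R)\le3F((1+\eta)R).
\]
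For one fixed small $\eta$, iteration shows that all ratios $F(R)/F(R_0)$ are limited, where $R_0$ is a large integer. Rescale the coordinates so that $F(R_0)=1$. As $\eta$ is arbitrary, iteration now gives $F(R)\le R^{1+o(1)}$.

Fix $\eta$ again. If $\delta(0,q)\le R$, each $h_i(q)$ lies strictly between $h_i(p(-C'R))$ and $h_i(p(C'R))$, for a real constant $C'$ and large $R$. By \eqref{eq:mono},
\[
|q|=O(F(C'R))\le R^{1+o(1)}.
\]
In particular, all local points of the plane are limited.

Next, split $[-3,3]$ into four intervals of length $3/2$, and compare each with $[1,3]$. For small $\eta$ and large $R$, this gives $X_R([1,3])\ge F(3R)/5\ge1/5$. The same holds for $[-3,-1]$. Hence, $a$ contains local points beyond every real distance, in both directions.

The argument applies equally to $b$, with its own unit of length. In both units, all local points are limited and some are at distance $1$ from the origin. The two units thus have a limited ratio in both directions, and $b$ also contains local points beyond every real distance on both sides. By convexity of $G$, every limited point is local.
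\end{proof}

\section{Proofs for Ascending Flats}

\begin{proof}[Proof of Proposition \ref{pr:minimal}]
\emph{Step 1: descent.} Let $\F$ be finite. Let $\Psi$ be a flat, and let $u\ne0$ be a vector parallel to $\Psi$ along which $\varphi_z$ is nondecreasing for each $z\in\F$ that crosses $\Psi$. We find a line of $\Psi$ that crosses no member of $\F$ downward.

If $\Psi$ is a line, orient it by $u$. If no member of $\F$ crosses $\Psi$, any line of $\Psi$ works. Otherwise, move $u$ to $-u$ along a polygonal path of nonzero vectors parallel to $\Psi$. Stop the first time that $u$ is parallel to some $z\in\F$ that crosses $\Psi$, and repeat in $\Psi\cap z$. Starting from the vertical vector, we see that the whole space is ascending.

An ascending line cannot have crossings in both directions, so it is of type (i). From now on, $\Phi$ is minimal ascending and has dimension $r\ge2$.

\emph{Step 2: rich planes.} If $z$ crosses $\Phi$, the flat $z\cap\Phi$ is not ascending. There is thus a finite set $\F(z)$ of hyperplanes that cross $\Phi$ such that every oriented line of $z\cap\Phi$ crosses one of them downward. Let $\F_1=\{H_1\}$ consist of one hyperplane that crosses $\Phi$, and set
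\[
\F_{k+1}=\F_k\cup\bigcup_{z\in\F_k}\F(z).
\]
Choose an oriented line $L\subset\Phi$ that crosses no member of $\F_{25}$ downward. Then, $L$ crosses every $z\in\F_{24}$, necessarily upward. Otherwise, Lemma \ref{lm:parallel}(iii) would give a copy of $L$ in $z\cap\Phi$, contrary to the choice of $\F(z)$.

Let $\Pi$ be any plane with $L\subset\Pi\subset\Phi$, and take $L$ as its upward vertical axis. Each member of $\F_{24}$ cuts $\Pi$ in a nonvertical line and is positive above it. Given $H_k\in\F_k$ with $k<24$, orient $H_k\cap\Pi$ to the right. It crosses some $H_{k+1}\in\F(H_k)$ downward, so $H_{k+1}\cap\Pi$ has a larger slope. The parallel classes are linearly ordered by slope. The $24$ lines thus lie in distinct classes, and $\Pi$ is rich.

\emph{Step 3: tameness.} Let $v$ be a vertex of $L$, and let $L_1=L,L_2,\dots,L_r$ be the lines of $\Phi$ through $v$. Each lies in a rich plane and is tame by Proposition \ref{pr:rigid}. Let $e_i$ be the unit vector of a tame coordinate on $L_i$. Use the origin $v$ and the basis $e_1,\dots,e_r$. By convexity, all limited points of $\Phi$ are local. It remains to prove the growth bound, which also implies the converse.

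Fix $i$. Let $t_ke_i$ be the $k$th vertex of $L_i$, and let $Z_k$ be the hyperplane that crosses $L_i$ there. For $j\ne i$, let $\Pi_{ij}$ be the plane spanned by $L_i$ and $L_j$. Record the following datum about the line $Z_k\cap\Pi_{ij}$.
\begin{itemize}
\item If $\Pi_{ij}$ is rich, record its standard direction in the first frame that gives tame coordinates. By Lemma \ref{lm:transversal}, that frame and $(e_i,e_j)$ define the same standard picture.
\item If $\Pi_{ij}$ is not rich, it has finitely many parallel classes. Record the position of its class in the order of slopes, with $L_i$ vertical. A line through $t_ke_i$ that is parallel to $L_j$ has the standard direction of $e_j$, since otherwise it would cross $L_j$ at a limited point.
\end{itemize}
The frames and the orders do not depend on the vertex of $L_i$. We can thus apply recurrence to the list of these $r-1$ data. Since $Z_0\cap\Pi_{ij}=L_j$, there is a set of $k$, of positive lower density in both directions, for which $Z_k\cap\Phi$ has an equation
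\[
x_i=t_k+\sum_{j\ne i}\epsilon_jx_j,\qquad|\epsilon_j|\le\frac1{2r}.
\]

Let $q\in\Phi$, and choose $i$ with $|q_i|=\|q\|_\infty$. Such a hyperplane separates $q$ from $v$ whenever $t_k$ has the sign of $q_i$ and $|t_k|<\|q\|_\infty/2$. Hence, for a real constant $C$ and all large $R$, the condition $\delta(v,q)\le R$ implies that
\[
\|q\|_\infty\le2\max_{|k|\le CR}|t_k|\le R^{1+o(1)}.
\]

\emph{Step 4: upward directions.} Let $\F$ be a finite set of hyperplanes that cross $\Phi$. By Lemma \ref{lm:transversal}, the standard direction $w$ of a line that crosses none of them downward satisfies $\nu_z\cdot w\ge0$ on $\F$. By compactness, $W$ is nonempty.

Suppose that $\nu_z\cdot w=0$ for some $w\in W$. Run the descent of Step 1 in the standard picture, starting from $\Psi=z\cap\Phi$ and $u=w$. This is legitimate because, by Lemma \ref{lm:transversal}, a hyperplane that crosses a flat of $\Phi$ is transversal to it in that picture. We find that $z\cap\Phi$ is ascending, contrary to minimality.
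\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:nopivot}]
Suppose that the claim fails. There are then $r\ge1$, $\U\in\{\U_1,\U_2\}$, and a set $E\subset\Omega$ of positive measure on which $\Phi=z_{r+1}\cap\dots\cap z_D$ is minimal ascending and $z_1$ contains a local pivotal facet. Choose such a facet measurably. Let $A^-(\omega)$ be the set $A(q)$ of its points, and let $A^+(\omega)=A^-(\omega)\cup\{z_1\}$. Then,
\[
A^-(\omega)\notin\U,\qquad A^+(\omega)\in\U,
\]
and both sets differ from $A(p(\omega))$ in finitely many local hyperplanes.

\emph{Step 1: the hyperplanes that do not cross $\Phi$.} Record which of $z_{r+1},\dots,z_D$ belong to $A^-(\omega)$. Record also the labels, from Lemma \ref{lm:parallel}(v), of the hyperplanes that miss $\Phi\cap G$ and on which $A^-(\omega)$ and $A(p(\omega))$ differ. There are countably many possible records. We shrink $E$, keeping its measure positive, so that the record is constant.

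Call $\omega,\omega'\in E$ \emph{companions} if they share $(z_{r+1},\dots,z_D)$ and their galaxy. The sets $A^+(\omega)$ and $A^-(\omega')$ then agree on all hyperplanes that do not cross $\Phi$. Define
\begin{align*}
K^+(\omega)&=\{q\in\Phi\cap G:\varphi_z(q)>0\text{ for all }z\in A^+(\omega)\text{ that cross }\Phi\},\\
K^-(\omega)&=\{q\in\Phi\cap G:\varphi_z(q)<0\text{ for all }z\notin A^-(\omega)\text{ that cross }\Phi\}.
\end{align*}
A common point of $K^+(\omega)$ and $K^-(\omega')$ would give $A^+(\omega)\subset A^-(\omega')$, which is impossible for an up-set. Thus,
\begin{equation}\label{eq:disjoint}
K^+(\omega)\cap K^-(\omega')=\emptyset\qquad\text{for all companions }\omega,\omega'.
\end{equation}

\emph{Step 2: the case $r=1$.} Orient $\Phi$ upward. For some finite $T=T(\omega)$, all local points of $\Phi$ more than $T$ vertices ahead of $p(\omega)$ lie in $K^+(\omega)$, and all those more than $T$ vertices behind lie in $K^-(\omega)$. Shrink $E$ so that $T$ is bounded. By recurrence, almost every $\omega\in E$ has companions arbitrarily far ahead. This contradicts \eqref{eq:disjoint}.

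\emph{Step 3: uniform constants for $r\ge2$.} Choose tame coordinates on $\Phi$ measurably, with origin $p(\omega)$, and let $B(\omega)$ be their closed unit ball. After shrinking $E$, there are integers $T,s,N,R_0$ such that the following hold for all $\omega\in E$.
\begin{enumerate}[label=(\alph*)]
\item If $\xi\in\st B(\omega)$, $w\in W$, and $t\ge T$ is real, then the points with standard part $\xi\pm tw$ lie in $K^\pm(\omega)$.
\item The ball $(T+2)B(\omega)$ is within crossing distance $s$ of $p(\omega)$, and at most $N$ vertices are within crossing distance $2s$ of $p(\omega)$.
\item For $R\ge R_0$, the points of $\Phi$ within crossing distance $R+s$ of $p(\omega)$ lie in $R^{1+1/r}B(\omega)$.
\end{enumerate}
Properties (b) and (c) come from local finiteness and tameness. For (a), all but finitely many of the hyperplanes that define $K^+(\omega)$ have $B(\omega)$ above them, and moving along $w$ makes these inequalities strict in the standard picture. For each of the others, $\nu_z\cdot w$ has a positive minimum on the compact set $W$, so a large $T$ suffices. The case of $K^-(\omega)$ is symmetric.

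\emph{Step 4: many companions.} The set $E$ contains an internal subset of positive measure. Let $R$ be a large integer. For every choice of $(z_{r+1},\dots,z_D)$ in the whole arrangement, the cutting lemma divides their intersection into $O((n/R)^r)$ simplices of crossing diameter at most $R$. This partitions $\Omega$ into $O(n^D/R^r)$ parts. Some part thus contains a number of tuples of $E$ that is at least a constant multiple of $R^r$. They are companions. By (b), we can select from them a finite set $P$ with
\[
|P|\ge cR^r,\qquad 2s<\delta(p(\omega),p(\omega'))\le R\quad\text{for distinct }\omega,\omega'\in P,
\]
where the real number $c>0$ does not depend on $R$.

\emph{Step 5: volumes.} Work in the standard picture of the common flat $\Phi$, and fix the direction of a vector $w\in W$. By (b), the compact convex sets $\st((T+1)B(\omega))$, $\omega\in P$, are pairwise disjoint.

Suppose that a straight line with direction $w$ meets both $\st B(\omega)$ and $\st B(\omega')$, in this order, with $\omega\ne\omega'$. It meets the two enlarged sets in disjoint intervals. By (a), a point between these intervals lifts to a point of $K^+(\omega)\cap K^-(\omega')$, contrary to \eqref{eq:disjoint}. The projections of the sets $\st B(\omega)$ along $w$ are therefore pairwise disjoint.

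Choose $\omega_0\in P$ whose projection has the smallest $(r-1)$-dimensional volume, which is positive. By (b) and (c), all the $B(\omega)$ with $\omega\in P$ lie in $R^{1+1/r}B(\omega_0)$. Comparing the volumes of the projections gives
\[
cR^r\le|P|\le R^{(1+1/r)(r-1)}=R^{r-1/r},
\]
which is false for large $R$.
\end{proof}

\end{document}
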